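# The Worst-Case Price of Forecast Width in Signal-Aware Workload Shifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Johnson, Lechowicz and Hajiesmaili study online workload shifting when a forecast supplies an interval $[\ell_t,u_t]$ for every future price. They define *UQ-robustness* as the competitive ratio on prices inside these intervals. We determine how small it can be as a function of interval width.

For intervals with $u_t\le\rho\ell_t+w$, we give an explicit constant $c$ and a deterministic $c$-UQ-robust algorithm for every horizon, rate constraint, switching cost and regularizer. We also prove that, in the worst case over horizons and forecasts, no randomized algorithm beats $c$, provided the price range spans two consecutive intervals of this width.

For relative width $\rho$ and no switching cost, $c$ is the logarithmic mean $(\rho-1)/\ln\rho$. Identical intervals admit a ratio of about $\sqrt{\rho/2}$, so time-varying intervals are almost quadratically harder. Without switching cost or regularizer, the same constant is attainable for many workloads with known, heterogeneous deadlines.

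## 1 Introduction

Data centers and electric vehicle chargers can lower their emissions or bills by running when a grid signal is low. They must act before later values of the signal are known, but forecasters increasingly report an interval for each of those values.

Johnson, Lechowicz and Hajiesmaili [1] model this setting as the signal-aware workload shifting problem (SASP). Their algorithm, UQ-Advice, mixes the schedule that is optimal for a point forecast with the forecast-free algorithm RORO [2]. The mixing weight comes from a *decision uncertainty score* (DUS), which is defined by a non-convex program. They bound UQ-robustness in terms of DUS and give no lower bound. They ask for simpler summaries of a forecast, and for an extension to workloads with different deadlines.

The simplest summary of a forecast is its width. Suppose that all intervals equal $[\ell,\rho\ell]$ and that only prices are paid. This is the minimization form of one-way trading, whose optimal ratio is $[1+W((1/\rho-1)/e)]^{-1}\sim\sqrt{\rho/2}$, where $W$ is the Lambert function [2–4]. Real forecasts rise and fall over the day, and we show that this changes the answer.

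Several other works are related. Sun et al. [5] treat an interval for a single quantity, such as the best price. Damaschke et al. [6] study online search under particular families of time-varying bounds. Bridges [8] uses relative interval width in single-machine scheduling. Closest in technique are Berg et al. [7], who study online spanning trees with predicted weights. They use a rising staircase of predictions to show that, under their error measure, deterministic integral algorithms cannot beat following the predictions. That argument does not cover fractional or randomized decisions.

**Contributions.** We answer three questions. Throughout, $f(q)=\rho q+w$.

▶ *What can be guaranteed from width alone?* Our algorithm, UQ-Width, is $c$-UQ-robust whenever $u_t\le f(\ell_t)$ for all $t$ (Theorem 4.2). The constant $c$ depends only on $\rho$, $w$, the switching coefficient and the minimum price $p_{\min}$. In contrast, UQ-Advice can be as bad as RORO's worst case on arbitrarily narrow intervals (Proposition 3.1).

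▶ *Can any algorithm do better?* Not in the worst case, provided the maximum price satisfies $p_{\max}\ge f(f(p_{\min}))$ (Theorem 5.1). The bounds match exactly, for every switching cost and regularizer.

▶ *Do heterogeneous deadlines cost more?* They do not when the workloads are known in advance and only prices are paid. The constant $c$ then holds under any polymatroid constraint (Theorem 4.3).

Our algorithm uses two known tools: monotonicity of submodular minimizers [10], and randomly shifted price grids, as in the matroid buyback algorithm of [9]. Our lower bound combines a staircase as in [7] with falling offers as in [2, 3]. The new ingredients are a chain of schedules that accounts exactly for switching costs, and a martingale that interleaves the staircase with the offers.

## 2 Problem and Preliminaries

### 2.1 Problem Formulation

We use the model of [1]. Rate limits $d_1,\dots,d_T$ with $\sum_t d_t\ge1$ are known. Let $X=\prod_t[0,d_t]$, and call $|x|=\sum_t x_t$ the *mass* of $x\in X$. A schedule is a point of $X$ with mass 1. The cost of $x\in X$ under prices $p$ is

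$$C(x)=p\cdot x+\beta\,\mathrm{TV}(x)+\lambda\|x\|_2^2,\qquad \mathrm{TV}(x)=\sum_{t=1}^{T+1}|x_t-x_{t-1}|,$$

where $x_0=x_{T+1}=0$. We write $\mathrm{OPT}(p)$ for the minimum cost of a schedule.

An online algorithm first receives a box $\mathcal U=\prod_t[\ell_t,u_t]$ and a point forecast $\hat p\in\mathcal U$. It then fixes each $x_t$ after seeing $p_1,\dots,p_t$.

**Definition 2.1 (Width).** Let $\rho\ge1$ and $w\ge0$. A box has *width $(\rho,w)$* if $u_t\le f(\ell_t)=\rho\ell_t+w$ for all $t$.

The case $w=0$ describes relative error bars. The case $\rho=1$ describes error bars of bounded length, as in the synthetic forecasts of [1].

### 2.2 Performance Metrics

**Definition 2.2 (UQ-robustness [1]).** An algorithm is *$\theta$-UQ-robust* on $\mathcal U$ if its cost is at most $\theta\cdot\mathrm{OPT}(p)$ for every $p\in\mathcal U$. For a randomized algorithm we use the expected cost on each fixed $p$.

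### 2.3 Assumptions

All intervals lie in $[p_{\min},p_{\max}]$, and we abbreviate $L=p_{\min}>0$. We allow all $\beta,\lambda\ge0$. Every term of $C$ is charged, including on work forced by the deadline.

## 3 Measuring Uncertainty by Width

UQ-Advice computes the optimal schedule $\hat x$ for $\hat p$. Its score DUS is the largest $\ell_1$ distance from $\hat x$ to the optimal schedule of a price vector in $\mathcal U$. It gives weight $\gamma=1-\mathrm{DUS}/2$ to $\hat x$ and the remaining weight to RORO, whose ratio we denote by $\alpha$. The next example limits what any choice of $\gamma$ can achieve.

**Proposition 3.1.** *Let $\beta=\lambda=0$ and $1<\rho<\alpha$. There is an instance with width $(\rho,0)$ and $p\in\mathcal U$ on which UQ-Advice has ratio $\alpha$, and every weight $\gamma\in[0,1]$ gives ratio at least $\rho$.*

The proof is in Appendix A. To do better, an algorithm must use the intervals themselves.

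Consider a price threshold $q$. Work done voluntarily at price $q$ costs up to $q+2\beta$ per unit, counting the ramps. Work forced into a slot with lower endpoint $q$ costs up to $f(q)$. Our score is built from the difference

$$\Delta(q)=f(q)-q-2\beta .$$

**Definition 3.2 (Width score).** If $\Delta(L)\le0$, let $c=f(L)/L$. Otherwise define $M>L$ and $c$ by

$$\int_L^M\frac{q+2\beta}{\Delta(q)}\,dq=L,\qquad \frac1c=\int_L^M\frac{dq}{\Delta(q)} .$$

In the second case, let $\psi(q)=c\int_L^q dv/\Delta(v)$. This is an increasing bijection from $[L,\infty)$ to $[0,\infty)$, and

$$\psi(M)=1,\qquad \int_L^M(q+2\beta)\,d\psi=cL,\qquad \Delta(q)\,d\psi=c\,dq. \tag{1}$$

**Lemma 3.3.** *If $\Delta(L)>0$, then $M$ exists, $M+2\beta\le f(L)$, and $c<f(L)/L$.*

This is also proved in Appendix A. Evaluating the integrals gives the following cases.

- **Relative width, no switching** ($w=\beta=0$, $\rho>1$):
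$$c=\frac{\rho-1}{\ln\rho}.$$
- **Relative width with switching** ($w=0$, $\rho>1$, and $\sigma=\frac{2\beta}{(\rho-1)L}<1$): $c=(\rho-1)/\ln\kappa$, where $\kappa>1$ solves
$$(1-\sigma)(\kappa-1)+\sigma\rho\ln\kappa=\rho-1 .$$
- **Additive width** ($\rho=1$, $2\beta<w$, and $b=2\beta/L$):
$$c=\tfrac12\Big(1+b+\sqrt{1+b^2+2w/L}\Big). \tag{2}$$

## 4 Algorithm Design

### 4.1 Background

For $z\in[L,\infty)^T$, define the relaxed cost and its optimum by

$$G_z(x)=z\cdot x+\frac{\beta}{\rho}\mathrm{TV}(x)+\lambda\|x\|_2^2,\qquad F(z)=\min_{x\in X,\ |x|=1}G_z(x).$$

For $p\in\mathcal U$ we have $L\le F(\ell)\le F(p)\le\mathrm{OPT}(p)$.

We divide $\beta$ by $\rho$ so that $C$ and $\rho G_z$ have the same switching term. Consequently, if $p\in\mathcal U$, $z\ge\ell$ and $x\ge x'$ coordinatewise in $X$, then

$$C(x)-C(x')\le\rho\,\big(G_z(x)-G_z(x')\big)+w\,\big(|x|-|x'|\big). \tag{3}$$

For $y\in X$, let $S(z,q;y)$ be the coordinatewise greatest minimizer of $G_z(x)-q|x|$ over $y\le x\le d$. This is the work one would choose at a reward of $q$ per unit, having already committed to $y$. Define the *supply* at threshold $q$ by

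$$N_z(q)=\min\{1,\ |S(z,q;0)|\}.$$

**Lemma 4.1.**

*(a) $S(z,q;y)$ exists. It is nonincreasing in $z$ and nondecreasing in $q$ and $y$.*

*(b) For each $v\in(0,1]$ there is $\mu_z(v)\in[L,\infty)$ such that $N_z(q)\ge v$ exactly when $q\ge\mu_z(v)$. Moreover, $F(z)=\int_0^1\mu_z(v)\,dv$.*

Part (a) is an instance of Topkis's theorem [10]. We prove both parts in Appendix B.1.

### 4.2 The UQ-Width Algorithm

If $\Delta(L)\le0$, UQ-Width plays a fixed schedule attaining $F(\ell)$. Otherwise it uses Algorithm 1, which takes a shift $s\in[0,1)$.

The shift determines a grid of thresholds. The algorithm commits to the plan for the last threshold whose supply is below 1, and uses the next threshold to select the remaining work online. It tracks a lower plan $B^t$, which adds nothing to the commitment after time $t$. It also tracks an upper plan $R^t$, which assumes that all future prices take their lower endpoints. It stops adapting when the mass of either plan crosses 1.

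---

**Algorithm 1: UQ-Width with shift $s$**

1. For $j\ge0$, let $q_j=\psi^{-1}(s+j)$ and $y^j=S(\ell,q_j;0)$. Let $y^{-1}=0$.
2. Let $J$ be the first index with $|y^J|\ge1$. Set $q=q_J$, $y=y^{J-1}$, $B^0=y$ and $R^0=y^J$.
3. For $t=1,\dots,T$:
   - Observe $p_t$. Let $z^t=(p_1,\dots,p_t,\ell_{t+1},\dots,\ell_T)$, $S^t=S(z^t,q;y)$ and $g_t=S^t_t$.
   - Let $B^t=(g_1,\dots,g_t,y_{t+1},\dots,y_T)$ and $R^t=(g_1,\dots,g_t,S^t_{t+1},\dots,S^t_T)$.
   - If $|B^t|\ge1$, follow the point of mass 1 on the segment $[B^{t-1},B^t]$ until the deadline.
   - Else if $|R^t|<1$, follow the point of mass 1 on the segment $[R^t,R^{t-1}]$ until the deadline.
   - Else play $x_t=g_t$ and continue.

---

**Theorem 4.2 (UQ-robustness of UQ-Width).** *Fix any $T$, rate limits, $\beta,\lambda\ge0$, and box of width $(\rho,w)$. UQ-Width with a uniformly random shift is $c$-UQ-robust. So is the deterministic algorithm that averages its decisions over all shifts. Averaging over the $K$ shifts $0,1/K,\dots,(K-1)/K$ gives ratio at most $c+2f(L)/(KL)$.*

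The proof is in Appendix B.2. The plans form an increasing chain from $B^0$ through $B^T=R^T$ to $R^0$. Added mass costs at most $q+2\beta$ per unit on the first half of the chain, and at most $f(q)$ per unit on average on the second half. The algorithm enters the second half only to the extent that the true supply falls short of the optimistic supply. Integrated over thresholds, this shortfall equals $F(p)-F(\ell)$, which the offline optimum also pays.

**Without a forecast.** Every instance lies in a box of width $(1,p_{\max}-p_{\min})$. Under the assumption $2\beta<p_{\max}-p_{\min}$ of [1], formula (2) therefore gives the competitive ratio

$$\tfrac12\Big(1+b+\sqrt{b^2+2p_{\max}/p_{\min}-1}\Big)$$

for every $\lambda$. The bound in [1, Theorem 4.1] instead carries an additive term $\lambda/p_{\min}$ as $T\to\infty$.

**When the box is wrong.** Suppose each price misses its interval by at most $\eta$, and run UQ-Width on prices clipped to the box. Clipping changes the cost of any schedule by at most $\eta$. The algorithm therefore pays at most $c\cdot\mathrm{OPT}(p)+(c+1)\eta$.

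### 4.3 Multiple Workloads

Suppose there are several preemptible workloads, each with a size, a release time and a deadline. They share the rate limits $d_t$, and $x_t$ is the total load in slot $t$.

**Theorem 4.3.** *Let $\beta=\lambda=0$, and let the box have width $(\rho,w)$. Every feasible set of workloads known in advance has a deterministic $c$-UQ-robust algorithm. The same holds whenever $x$ must be a base of a known polymatroid. For a matroid, a randomized algorithm attains ratio $c$ while selecting an integral basis.*

The proof is in Appendix B.3. As one example, it gives a randomized $(\rho-1)/\ln\rho$-competitive algorithm in the spanning tree model of [7], when every weight lies in a known interval of relative width $\rho$.

## 5 A Matching Lower Bound

**Theorem 5.1.** *Fix $\rho\ge1$ and $w,\beta,\lambda\ge0$, and suppose $p_{\max}\ge f(f(L))$. For every $\varepsilon>0$ there are a horizon $T$ and a box of width $(\rho,w)$, with all $d_t=1$, on which no randomized algorithm is $(c-\varepsilon)$-UQ-robust. This holds for every point forecast. If $\beta=\lambda=0$, then $T=O(\varepsilon^{-2})$ suffices for fixed $\rho$ and $w/L$.*

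The proof is in Appendix C. The intervals rise in small steps. At each stage the adversary either improves its best offer so far, or holds prices at their upper endpoints until the intervals rise again. Better offers punish an algorithm that has already done its work, and rising intervals punish one that waits. We randomize between the two moves so that the effective price is a martingale. No way of timing the work then has an advantage.

Theorems 4.2 and 5.1 identify $c$ as the optimal worst-case UQ-robustness. The table evaluates the optimal ratios for $w=\beta=\lambda=0$.

| Relative width $\rho$ | 1.2 | 2 | 10 | 100 | $\rho\to\infty$ |
|---|---|---|---|---|---|
| Identical intervals [2, 4] | 1.070 | 1.302 | 2.553 | 7.40 | $\sim\sqrt{\rho/2}$ |
| **Arbitrary intervals (this paper)** | **1.097** | **1.443** | **3.909** | **21.50** | $\sim\rho/\ln\rho$ |
| Schedules fixed in advance | 1.2 | 2 | 10 | 100 | $\rho$ |

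The last row is a special case of a general fact: schedules fixed in advance have optimal worst-case ratio $f(L)/L$. The upper bound is the first step of Appendix B.2. For the lower bound, take $k$ blocks of $k$ slots, all with interval $[L,f(L)]$. Some block receives expected mass at most $1/k$. Price that block at $L$ and the others at $f(L)$. The schedule pays at least $(1-1/k)f(L)$, while $\mathrm{OPT}\le L+(2\beta+\lambda)/k$.

With Lemma 3.3, this gives a sharp threshold under the range condition of Theorem 5.1. *Reacting to observed prices improves the worst-case ratio if and only if $2\beta<f(L)-L$.*

## 6 Conclusion

We have determined the optimal worst-case UQ-robustness of SASP for forecasts of a given width, when the price range spans two such intervals. The width score complements DUS, which can be small even when intervals are wide. Both guarantees are available before the first decision, so an operator can choose between them.

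Several questions remain open. We have not optimized consistency, or robustness far outside the box, jointly with UQ-robustness. Our lower bound for $\beta>0$ uses horizons that are at least exponential in $1/\varepsilon$, and short horizons or narrower price ranges may allow smaller ratios. We also do not know whether Theorem 4.3 extends to positive switching costs.

# Appendix

## A Deferred Proofs from Section 3

**Proof of Proposition 3.1.** Let $T=3$, $d_t=1$ and $P=p_{\max}/\alpha$. Take

$$\mathcal U=[P,\rho P]^2\times\{p_{\max}\},\qquad p=(P,\rho P,p_{\max}),$$

and any $\hat p\in\mathcal U$ with $\hat p_2<\hat p_1$. Then $\hat x=(0,1,0)$, whereas the optimum for $p$ is $(1,0,0)$ and costs $P$. Hence $\mathrm{DUS}=2$.

RORO's threshold function starts at $P$ and strictly decreases [1, Eq. (4)]. RORO therefore does nothing in the first two slots. The mixture costs $\gamma\rho P+(1-\gamma)\alpha P$, and UQ-Advice uses $\gamma=0$. ∎

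**Proof of Lemma 3.3.** Let $\delta=\Delta(L)$, so that $(\rho-1)L\le\delta+2\beta$. For $0\le v\le\delta$ this gives $(\rho-1)Lv\le\delta(v+2\beta)$, which rearranges to

$$\frac{L+v+2\beta}{\Delta(L+v)}=\frac{L+v+2\beta}{\delta+(\rho-1)v}\ge\frac L\delta .$$

The first integral in Definition 3.2 thus reaches $L$ at some $M\le L+\delta=f(L)-2\beta$. By (1), $cL<M+2\beta\le f(L)$. ∎

## B Deferred Proofs from Section 4

We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. The function $G_z$ is convex. It is a sum of one-variable terms and convex functions of differences, so it is also submodular:

$$G_z(x\vee x')+G_z(x\wedge x')\le G_z(x)+G_z(x').$$

### B.1 Proof of Lemma 4.1

(a) The minimizers form a compact set, which is closed under $\vee$ by submodularity. A minimizer of largest mass is therefore the greatest one.

Let $z\ge z'$, $q\le q'$ and $y\le y'$. Denote the two objectives by $\Lambda,\Lambda'$ and their greatest minimizers by $x,x'$. Then $x\wedge x'$ is feasible for the first problem and $x\vee x'$ is feasible for the second. Since $\Lambda-\Lambda'$ is nondecreasing,

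$$\Lambda'(x\vee x')-\Lambda'(x')\le\Lambda'(x)-\Lambda'(x\wedge x')\le\Lambda(x)-\Lambda(x\wedge x')\le0 .$$

So $x\vee x'$ minimizes $\Lambda'$, which forces $x\le x'$.

(b) The function $\Gamma(v)=\min\{G_z(x):x\in X,\ |x|=v\}$ is convex and continuous on $[0,|d|]$, with $\Gamma(0)=0$. The mass of $S(z,q;0)$ is the largest minimizer of $\Gamma(v)-qv$. It is at least $v>0$ exactly when the left derivative $\Gamma'_-(v)$ is at most $q$.

Set $\mu_z=\Gamma'_-$. We have $S(z,q;0)=0$ for $q<L$ and $S(z,q;0)=d$ for large $q$, so $\mu_z$ takes values in $[L,\infty)$. Finally, $F(z)=\Gamma(1)=\int_0^1\mu_z(v)\,dv$. ∎

### B.2 Proof of Theorem 4.2

Fix $p\in\mathcal U$. By (3) with $z=\ell$ and $x'=0$, a schedule attaining $F(\ell)$ costs at most

$$\rho F(\ell)+w\le\frac{f(L)}{L}\,\mathrm{OPT}(p).$$

This settles the case $\Delta(L)\le0$. From now on, assume $\Delta(L)>0$.

**Feasibility.** If Algorithm 1 is still adapting when step $t$ begins, then $|B^{t-1}|<1\le|R^{t-1}|$. The required point of mass 1 therefore exists when either test succeeds. That point lies in $X$ and agrees with the decisions $g_1,\dots,g_{t-1}$ already made. Since $B^T=R^T$, one of the tests succeeds by time $T$.

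**The chain.** Fix any $j\ge0$, and put $q=q_j$ and $y=y^{j-1}$. Define $S^t,g_t,B^t,R^t$ for all $t$ by the formulas of step 3, ignoring the stopping tests, with $z^0=\ell$. Since $y^j\ge y$, we have $S^0=y^j$. Lemma 4.1(a) gives

$$S^0\ge S^1\ge\dots\ge S^T\ge y\vee S(p,q;0).$$

Thus $g_i\ge S^t_i$ for $i\le t$, and $g_i\le S^t_i$ for $i>t$. It follows that

$$R^t=g\vee S^t,\qquad |g|\ge|S^T|\ge N_p(q), \tag{4}$$

and

$$y=B^0\le\dots\le B^T=g=R^T\le\dots\le R^0=y^j .$$

**Lemma B.1.** *Every point $x$ on the polygonal path through this chain satisfies*

$$C(x)-C(y)\le(q+2\beta)\big(|x|-|y|\big)+\Delta(q)\big(|x|-|g|\big)^+ .$$

*Proof.* We first consider the path from $y$ to $g$. The segment $[B^{t-1},B^t]$ raises only coordinate $t$, from $y_t$ to $g_t$. We may assume $g_t>y_t$. Coordinate $t$ of $S^t$ can then be lowered by a small $\epsilon>0$, and doing so cannot decrease $G_{z^t}(x)-q|x|$. Set $g_0=S^t_0=0$. There are two cases.

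- Suppose $g_t>g_{t-1}$. Then $S^t_t>S^t_{t-1}$. Lowering $S^t_t$ shortens its left jump by $\epsilon$ and lengthens its right jump by at most $\epsilon$. Optimality gives $p_t+2\lambda g_t\le q$. Along $[B^{t-1},B^t]$, the cost $C$ rises at rate at most $p_t+2\lambda g_t+2\beta\le q+2\beta$.

- Suppose $g_t\le g_{t-1}$. Lowering $S^t_t$ adds at most $2\epsilon$ to TV, so optimality gives $p_t+2\lambda g_t\le q+2\beta/\rho$. Along $[B^{t-1},B^t]$, coordinate $t$ moves toward its left neighbor $g_{t-1}$, so TV does not increase. Again $C$ rises at rate at most $q+2\beta$.

This proves the claim on the first half of the path.

For the second half, note that $g\wedge S^t\ge y$ is feasible in the problem defining $S^t$. By (4), submodularity and the optimality of $S^t$,

$$G_{z^t}(R^t)-G_{z^t}(g)\le G_{z^t}(S^t)-G_{z^t}(g\wedge S^t)\le q\big(|S^t|-|g\wedge S^t|\big)=q\big(|R^t|-|g|\big).$$

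Inequality (3) now yields $C(R^t)-C(g)\le f(q)(|R^t|-|g|)$. By convexity of $C$, the same bound holds at every point of each segment $[R^t,R^{t-1}]$. Add the bound on $C(g)-C(y)$ and use $f(q)=q+2\beta+\Delta(q)$. ∎

**Summing over thresholds.** Let $x(s)$ be the output of Algorithm 1. Apply Lemma B.1 to the endpoint $y^j$ for each $j<J$, and to $x(s)$ for $j=J$. In each case the point has mass $N_\ell(q_j)$, and the chain starts at mass $N_\ell(q_{j-1})$, where we set $N_\ell(q_{-1})=0$. Using (4) and $N_p\le N_\ell$, the bounds telescope to

$$C(x(s))\le\sum_{j\ge0}(q_j+2\beta)\big(N_\ell(q_j)-N_\ell(q_{j-1})\big)+\sum_{j\ge0}\Delta(q_j)\big(N_\ell(q_j)-N_p(q_j)\big). \tag{5}$$

The terms with $j>J$ are nonnegative, so we may include them.

**Lemma B.2.** *For uniform $s\in[0,1)$, the right side of (5) has mean at most $cF(p)$. For uniform $s\in\{0,1/K,\dots,(K-1)/K\}$, its mean is at most $(c+2f(L)/(KL))F(p)$.*

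*Proof.* Let $\lceil\mu\rceil_s$ be the smallest threshold $q_j\ge\mu$. For $L\le\mu\le\mu'$, define

$$\Phi_s(\mu,\mu')=\big(\lceil\mu\rceil_s+2\beta\big)+\sum_{j:\ \mu\le q_j<\mu'}\Delta(q_j).$$

By Lemma 4.1(b), the right side of (5) equals $\int_0^1\Phi_s(\mu_\ell(v),\mu_p(v))\,dv$, and $F(p)=\int_0^1\mu_p(v)\,dv$. For the first claim it suffices to show $\mathbb E\,\Phi_s(\mu,\mu')\le c\mu'$.

The sum in $\Phi_s$ has mean $\int_\mu^{\mu'}\Delta\,d\psi=c(\mu'-\mu)$.

The variable $\psi(\lceil\mu\rceil_s)$ is uniform on $[\psi(\mu),\psi(\mu)+1)$. The first term of $\Phi_s$ therefore has mean

$$H(\mu)=\int_\mu^{\mu^+}(q+2\beta)\,d\psi,\qquad \mu^+=\psi^{-1}(\psi(\mu)+1).$$

By (1), $L^+=M$ and $H(L)=cL$. Because $\Delta$ is affine,

$$\psi\big(\mu+v\Delta(\mu)\big)-\psi(\mu)=c\int_0^v\frac{dv'}{1+(\rho-1)v'},$$

which does not depend on $\mu$. Hence $\mu^+-\mu=v_0\Delta(\mu)$ with $v_0=(M-L)/\Delta(L)$. Lemma 3.3 gives $v_0\le1$. Therefore

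$$H'(\mu)=(\mu^+-\mu)\,\psi'(\mu)=cv_0\le c,$$

and so $H(\mu)\le c\mu$. Adding the two means gives at most $c\mu'$.

With $K$ shifts, each of the two integrals becomes a Riemann sum of mesh $1/K$ in the variable $\psi$. The integrands are nonnegative and nondecreasing, so each sum exceeds its integral by at most $1/K$ times the largest value of the integrand. These values are $\mu^++2\beta\le f(\mu)$ and $\Delta(\mu')\le f(\mu')$. Both are at most $\mu'f(L)/L$, which proves the second claim. ∎

Since $F(p)\le\mathrm{OPT}(p)$, the randomized guarantee follows.

The index $J$ is monotone in $s$, and all plans are monotone in $s$ while $J$ is constant. So $x(s)$ is measurable. An average of online schedules is an online schedule, and by convexity its cost is at most the average cost. This proves the deterministic guarantees. ∎

### B.3 Proof of Theorem 4.3

If $\Delta(L)\le0$, then $\rho=1$ and $w=0$, so the prices are known. Assume $\Delta(L)>0$. Let $r$ be the rank function of the polymatroid, scaled so that $r([T])=1$.

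We use Edmonds's greedy theorem [11]. For any ordering of $[T]$, let $A_t$ be the set of elements preceding $t$. Then

$$x_t=r(A_t\cup\{t\})-r(A_t)$$

defines a base, and ordering by increasing price gives a cheapest base. Redefine $N_z(q)=r(\{t:z_t\le q\})$, and let $F(z)$ be the minimum cost of a base. The greedy theorem shows that the statement of Lemma 4.1(b) holds for these functions. Also $N_p\le N_\ell$.

Take the thresholds $q_j$ as before. Let $E_j=\{t:\ell_t\le q_j\}$ and $E_{-1}=\emptyset$, and call $E_j\setminus E_{j-1}$ *class $j$*. A slot of class $j$ is *cheap* if $p_t\le q_j$, and *expensive* otherwise.

Order the slots by class. Within each class, list the cheap slots in time order, followed by the expensive slots in reverse time order. The set $A_t$ of a slot in class $j$ is then known at time $t$:

- If $t$ is cheap, $A_t$ consists of $E_{j-1}$ and the earlier cheap slots of class $j$.
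- If $t$ is expensive, $A_t$ is $E_j$ without the expensive slots of class $j$ up to and including time $t$.

The greedy base can thus be played online.

Class $j$ receives mass $N_\ell(q_j)-N_\ell(q_{j-1})$. Every slot with $p_t\le q_j$ precedes the expensive slots of class $j$, so those slots receive mass at most $N_\ell(q_j)-N_p(q_j)$. Cheap slots cost at most $q_j$ per unit, and expensive slots cost at most $f(q_j)=q_j+\Delta(q_j)$. This proves (5) with $\beta=0$.

The proof of Lemma B.2 uses the supply functions only through Lemma 4.1(b) and $N_p\le N_\ell$, so it gives expected ratio at most $c$. Averaging over shifts makes the algorithm deterministic. For a matroid, each unscaled greedy base is integral.

For workloads, let $r(A)$ be the maximum amount of work that can be placed in the slots $A$. This is the maximum flow into a set of sinks. It is therefore a polymatroid rank function, and its bases are the feasible load vectors [12].

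It remains to assign each load $x_t$ to workloads online. View slot $t$ as a period of length $x_t$ on a single machine. Preemptive earliest-deadline-first meets all deadlines whenever any assignment does [13], and it needs no knowledge of later loads. ∎

## C Deferred Proof from Section 5

We prove Theorem 5.1 by constructing a distribution over prices in one fixed box. Assume first that $\Delta(L)>0$. Fix an integer $n$, and let $h=(M-L)/n$ and $a_i=L+ih$ for $0\le i\le n$.

### C.1 A Martingale Walk

The walk starts in state $(0,n)$ with value $V_0=M+2\beta$. From a state $(i,j)$ with $i<j$, it makes one of two moves:

- *Down:* go to $(i,j-1)$, with new value $a_{j-1}+2\beta$.
- *Up:* go to $(i+1,j)$, with new value $f(a_i)$.

The value before the move is either $a_j+2\beta$ or $f(a_{i-1})$. Since $M+2\beta\le f(L)$, it lies between the two possible new values. We can therefore choose the move probabilities so that $V_0,V_1,\dots,V_n$ is a martingale. After $n$ moves, the walk ends in a random state $(I,I)$.

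**Lemma C.1.** $V_0\ge c\,\mathbb E[a_I]-\rho h$.

*Proof.* An up move from $(i,j)$ crosses the cell $[a_i,a_{i+1}]$, and a down move crosses $[a_{j-1},a_j]$. Let $\omega_m$ be the increase of $\psi$ over the cell crossed by move $m$. Every cell is crossed exactly once, so $\sum_m\omega_m=1$. Since $\omega_m$ is determined by the first $m$ moves,

$$\mathbb E\sum_{m=1}^n\omega_mV_m=\mathbb E\sum_{m=1}^n\omega_mV_n=\mathbb E V_n=V_0 .$$

Cells below $a_I$ are crossed by up moves, and cells above it by down moves. On every path, (1) therefore gives

$$\sum_m\omega_mV_m\ge\int_L^{a_I}f\,d\psi+\int_{a_I}^M(q+2\beta)\,d\psi-\rho h=cL+\int_L^{a_I}\Delta\,d\psi-\rho h=c\,a_I-\rho h .$$

Taking expectations completes the proof. ∎

### C.2 The Box and the Prices

Fix integers $k$ and $D\ge k$. Time consists of epochs $0,\dots,n-1$. Each epoch has $n+2$ rounds, and each round has $D$ slots. Every slot of epoch $i$ has interval $[a_i,f(a_i)]$. This box has width $(\rho,w)$, and its endpoints are at most $f(M)\le f(f(L))\le p_{\max}$.

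Mark each slot with probability $1/k^2$, independently of the other slots and of the walk. Let $\xi_t$ be the indicator that slot $t$ is marked. A round of epoch $i$ *offers $a$* if its marked slots have price $a$ and its other slots have price $f(a_i)$.

The walk fills the slots in stages. Stage $m\ge1$ corresponds to move $m$.

- In stage 0, the first round offers $a_n$.
- For a down move from $(i,j)$, the next round of epoch $i$ offers $a_{j-1}$.
- For an up move from $(i,j)$, all remaining slots of epoch $i$ have price $f(a_i)$.
- Any slots left after move $n$ take their upper endpoints and are assigned to stage $n$.

An epoch contains at most $n+1$ offers, so it never runs out of rounds. Every offer in epoch $i$ lies in $[a_i,M]\subseteq[a_i,f(a_i)]$, so $p\in\mathcal U$.

Let $m(t)$ be the stage containing slot $t$. Using $M+2\beta\le f(L)$ again, we have

$$p_t\ge V_{m(t)}-2\beta\xi_t . \tag{6}$$

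### C.3 The Cost of an Online Algorithm

**Lemma C.2.** *Every randomized online algorithm has expected cost at least $V_0-4\beta/k$.*

*Proof.* Condition on the marks and on the algorithm's random bits. Then $m(t)$ is a stopping time of the walk, and $x_t$ is determined by the first $m(t)$ moves. Thus $\mathbb E[x_tV_{m(t)}]=\mathbb E[x_tV_n]$. Summing over $t$ and using $|x|=1$ gives

$$\mathbb E\sum_t x_tV_{m(t)}=V_0 . \tag{7}$$

We next show that switching costs cancel almost all of the discount on marked slots. Set $x_t=\xi_t=0$ for $t>T$. Call a marked slot *isolated* if the next $k$ slots are unmarked.

The product $x_t\xi_t$ is independent of later marks, and the next $k$ slots contain a mark with probability at most $1/k$. Marked slots that are not isolated therefore carry expected mass at most $1/k$ in total.

For any $t$ and any $t<t'\le t+k$, we have $x_t\le x_{t'}+\sum_{i=t}^{t+k-1}(x_i-x_{i+1})^+$. Averaging over $t'$ gives

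$$x_t\le\frac1k\sum_{i=t+1}^{t+k}x_i+\sum_{i=t}^{t+k-1}(x_i-x_{i+1})^+ .$$

The windows $[t,t+k]$ of distinct isolated slots are disjoint, and the downward jumps of $x$ total $\mathrm{TV}(x)/2$. Isolated slots thus carry mass at most $1/k+\mathrm{TV}(x)/2$. Altogether,

$$\mathbb E\sum_t\xi_tx_t\le\frac2k+\frac12\,\mathbb E\,\mathrm{TV}(x). \tag{8}$$

Combining (6), (7) and (8) gives $\mathbb E[p\cdot x+\beta\,\mathrm{TV}(x)]\ge V_0-4\beta/k$. The regularizer is nonnegative. ∎

### C.4 Completing the Proof

Choose $D$ so large that, with probability at least $1-1/k$, every round contains $k$ consecutive marked slots.

The price $a_I$ is always offered: in stage 0 if $I=n$, and by the last down move otherwise. Spreading the workload evenly over $k$ consecutive marked slots of that round costs $a_I+(2\beta+\lambda)/k$. If there is no such run, any $k$ consecutive slots cost at most $p_{\max}+(2\beta+\lambda)/k$. Hence

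$$\mathbb E\,\mathrm{OPT}(p)\le\mathbb E[a_I]+\frac{p_{\max}+2\beta+\lambda}{k}.$$

By Lemmas C.1 and C.2, any algorithm that is $\theta$-UQ-robust on this box satisfies

$$\theta\ \ge\ \frac{c\,\mathbb E[a_I]-\rho h-4\beta/k}{\mathbb E[a_I]+(p_{\max}+2\beta+\lambda)/k}.$$

Since $\mathbb E[a_I]\ge L$, the right side exceeds $c-\varepsilon$ once $n$ and $k$ are large. The point forecast is fixed before the prices are drawn, so it plays no role.

If $\beta=\lambda=0$, take $D=1$ and mark every slot. Then (6) and (7) give expected cost at least $V_0$, and $\mathrm{OPT}(p)\le a_I$. So $\theta\ge c-\rho h/L$ with $T=n(n+2)$, which proves the claim $T=O(\varepsilon^{-2})$.

Finally, suppose $\Delta(L)\le0$. Use a single round with interval $[L,f(L)]$ that offers $L$, and the constant value $V=f(L)$. Inequality (6) holds because $L\ge f(L)-2\beta$, and (7) is immediate. The proof of Lemma C.2 gives expected cost at least $f(L)-4\beta/k$, while $\mathbb E\,\mathrm{OPT}(p)\le L+(p_{\max}+2\beta+\lambda)/k$. The ratio tends to $f(L)/L=c$. If also $\beta=0$, then $c=1$ and one slot suffices. ∎
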